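# Iterative Linearized Control under Noise: Complexity Guarantees and Barriers for ILQG

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized iterative linear quadratic regulator reaches an $\varepsilon$-stationary point of a nonlinear control problem in $O(\varepsilon^{-2})$ steps. We ask what remains of this guarantee for ILQG, its counterpart for control-dependent noise of level $\sigma$. When the dynamics are linear in the state, regularized ILQG has worst-case complexity $\Theta(\varepsilon^{-2}+\sigma^2\varepsilon^{-3})$ under the best choice of step-sizes. For general dynamics, ILQG need not be a descent method for any function. Its iteration can approximate an arbitrary smooth map, even when the expected cost is a strongly convex quadratic. Finally, the complexity of computing an $\varepsilon$-fixed point of ILQG has a threshold at $\varepsilon$ of order $\sigma^2$. Above it, $O(\varepsilon^{-2})$ steps suffice. Below it, every randomized algorithm needs a number of oracle calls exponential in the dimension of the control.

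## Introduction

The iterative linear quadratic Gaussian algorithm (ILQG) was introduced to control nonlinear systems whose noise grows with the command, as it does in biological movement (Harris & Wolpert, 1998; Todorov & Li, 2005; Li & Todorov, 2007). It differs from the iterative linear quadratic regulator (ILQR) by two terms in the backward pass.

Roulet et al. (2019) viewed both algorithms as model-minimization schemes and added a proximal term to each. For regularized ILQR they obtained an $O(\varepsilon^{-2})$ complexity bound. For ILQG they gave a Gaussian model and a regularized algorithm, but no bound. This raises two questions. Does ILQG minimize anything? And how hard is it to reach a point at which it stops?

We first consider dynamics that are linear in the state, the setting in which Roulet et al. (2019) relate their model to a linear quadratic Gaussian problem. There, the ILQG step follows the gradient of the expected cost up to a bias proportional to the step-size. Regularization therefore yields convergence, at the rate $\varepsilon^{-2}+\sigma^2\varepsilon^{-3}$, and no step-size rule improves this rate.

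We then turn to general dynamics. We show that a two-stage problem with one noisy actuator gain can make ILQG follow an essentially arbitrary vector field. As a consequence, ILQG can stay away from its unique fixed point under every line-search. Moreover, no algorithm can find its fixed points efficiently to an accuracy below a constant times $\sigma^2$, which is the order of accuracy obtained by ignoring the noise. In these examples the expected cost is a well-conditioned convex quadratic, so the control problem itself is easy.

**Related work.** The complexity and convergence analyses we know for iterative linearization concern exact dynamics (Roulet et al., 2019, 2025; Abhijeet & Chakravorty, 2026). Lower bounds of order $\varepsilon^{-2}$ for Gauss-Newton methods are given by Yudin & Gasnikov (2026). We know of no earlier upper or lower complexity bound for ILQG with control-dependent noise.

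The closest work is in stochastic and robust model predictive control, where the propagated uncertainty is frozen during each step. This is known to shift the limit point, to preserve local convergence for small uncertainty, and to be correctable by adjoint terms (Feng et al., 2020; Zanelli et al., 2021). ILQG freezes the cost-to-go matrices in a similar way, and we study the global consequences.

Our constructions borrow several ideas. Long shallow slopes are standard in lower bounds for descent methods (Cartis et al., 2010). The spirals of Appendix A are those of Nash (1954). The hidden path of Appendix B is a smooth version of constructions for fixed points of Lipschitz maps (Lin & Sternfeld, 1985; Hirsch et al., 1989; Babichenko, 2016; Rubinstein, 2016), concealed by random vectors as in Carmon et al. (2020). The hardness of general fixed-point problems is due to those works, and Daskalakis et al. (2021) transferred it to min-max optimization. What is new here is that ILQG realizes such problems.

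Throughout, primes denote Jacobians and higher derivatives, norms are Euclidean or operator norms, and smooth means $C^\infty$.

## 1 Discrete time control with noise

**Noisy dynamics.** We consider states $x_t\in\mathbb R^d$, a given $x_0$, and a command $\bar u=(u_0;\ldots;u_{\tau-1})\in\mathbb R^{\tau p}$, linked by

$$
x_{t+1}=\phi_t(x_t,u_t,w_t)=b_t(x_t,u_t)+\sigma\sum_{i=1}^q w_{t,i}\,s_{t,i}(x_t,u_t). \tag{1}
$$

The maps $b_t,s_{t,i}$ are smooth, the $w_{t,i}$ are independent standard Gaussians, and $\sigma\in(0,1]$. The objective is

$$
f(\bar u)=\mathbb E\Big[\sum_{t=1}^{\tau}h_t(x_t)\Big]+\sum_{t=0}^{\tau-1}g_t(u_t),
$$

where $h_t,g_t$ are convex quadratics with Hessians $H_t,G_t$. We set $h_0=0$. The trajectory and the objective without noise are denoted $\tilde x(\bar u)$ and $f_0(\bar u)$.

**ILQG algorithms.** We recall the step as stated by Roulet et al. (2019, App. C.2), for a step-size $\gamma\in(0,\infty]$. All quantities are evaluated along $\tilde x(\bar u)$. Let $A_t,B_t$ be the Jacobians of $b_t$ in $x$ and $u$, and let $s'_{t,i}$ be the Jacobian of $s_{t,i}$ in $u$. Starting from $C_\tau=H_\tau$ and $\lambda_\tau=\nabla h_\tau$, the backward pass computes the noise terms

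$$
\theta_t=\sigma^2\sum_i s_{t,i}'^{\top}C_{t+1}s_{t,i},\qquad
\Theta_t=\sigma^2\sum_i s_{t,i}'^{\top}C_{t+1}s'_{t,i}, \tag{2}
$$

followed by

$$
\begin{aligned}
W_t&=G_t+\gamma^{-1}I+\Theta_t+B_t^\top C_{t+1}B_t,\\
K_t&=-W_t^{-1}B_t^\top C_{t+1}A_t,\\
k_t&=-W_t^{-1}(\nabla g_t+\theta_t+B_t^\top\lambda_{t+1}),\\
C_t&=H_t+A_t^\top C_{t+1}A_t-K_t^\top W_tK_t,\\
\lambda_t&=\nabla h_t+A_t^\top\lambda_{t+1}-K_t^\top W_tk_t .
\end{aligned} \tag{3}
$$

We require $W_t\succ0$, which holds whenever $\gamma<\infty$ or $G_t\succ0$. The roll-out sets $y_0=0$, $v_t=K_ty_t+k_t$ and $y_{t+1}=A_ty_t+B_tv_t$. It returns $\bar v_\gamma(\bar u)=(v_0;\ldots;v_{\tau-1})$, and the iteration is

$$
\bar u^{k+1}=\bar u^k+\alpha_k\,\bar v_{\gamma_k}(\bar u^k),\qquad \alpha_k\in[0,1],\quad\gamma_k\in(0,\infty]. \tag{4}
$$

Classical ILQG has $\gamma_k=\infty$. Regularized ILQG has $\alpha_k=1$ and $\gamma_k<\infty$.

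**Problem classes.** We use the following assumption with $J=f$ or $J=f_0$.

**Assumption A$(J,L_0)$.** The gradient of $J$ is $L_0$-Lipschitz and $J(\bar u^0)-\inf J\le L_0$. On the sub-level set $\{J\le J(\bar u^0)\}$, for every $t$,

$$
\|A_t\|,\ \|B_t\|,\ \|H_t\|,\ \|G_t\|\le L_0,\qquad
\sum_i\|s_{t,i}\|^2\le L_0^2,\qquad \sum_i\|s'_{t,i}\|^2\le L_0^2 .
$$

## 2 The ILQG oracle

**The field followed by ILQG.** We first put the step in closed form. Let $H,G,\Theta$ be block-diagonal with blocks $H_t,G_t,\Theta_t$, and let $\bar\theta=(\theta_0;\ldots;\theta_{\tau-1})$.

**Proposition 2.1.** *The ILQG step is $\bar v_\gamma=-M_\gamma^{-1}V_\gamma$, where*

$$
V_\gamma=\nabla f_0+\bar\theta,\qquad M_\gamma=\tilde x'^{\top}H\tilde x'+G+\Theta+\gamma^{-1}I\succ0 .
$$

*Proof.* Regard $\theta_t$ and $\Theta_t$ as given. Then (3) is the dynamic programming recursion for minimizing

$$
\sum_{t=1}^{\tau}\Big(\nabla h_t^\top y_t+\tfrac12y_t^\top H_ty_t\Big)
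+\sum_{t=0}^{\tau-1}\Big((\nabla g_t+\theta_t)^\top v_t+\tfrac12v_t^\top(G_t+\gamma^{-1}I+\Theta_t)v_t\Big)
$$

subject to $y_0=0$ and $y_{t+1}=A_ty_t+B_tv_t$. Since $W_t\succ0$, the roll-out is the unique minimizer. The constraints read $\bar y=\tilde x'\bar v$, so the objective equals $V_\gamma^\top\bar v+\frac12\bar v^\top M_\gamma\bar v$. ∎

The fixed points of ILQG are thus the zeros of $V_\gamma$. We call $\bar u$ an *$\varepsilon$-fixed point* if $\|V_\gamma(\bar u)\|\le\varepsilon$. Without noise, this is the usual notion of an $\varepsilon$-stationary point.

**Size of the noise terms.** Define the open-loop matrices $P_\tau=H_\tau$ and $P_t=H_t+A_t^\top P_{t+1}A_t$. Let $\bar\theta^P$ be given by (2) with $P_{t+1}$ in place of $C_{t+1}$.

**Lemma 2.2.** *Under Assumption A$(J,L_0)$, there is $L\ge L_0$, depending only on $\tau$ and $L_0$, such that on the sub-level set and for all $\gamma<\infty$,*

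$$
\gamma^{-1}I\preceq M_\gamma\preceq(\gamma^{-1}+L)I,\qquad
\|\bar\theta\|\le L\sigma^2,\qquad
\|\bar\theta-\bar\theta^P\|\le L\sigma^2\gamma .
$$

*Proof.* If $C_{t+1}\succeq0$, then $\Theta_t\succeq0$ and

$$
y^\top C_ty=y^\top H_ty+\min_v\big\{v^\top(G_t+\gamma^{-1}I+\Theta_t)v+(A_ty+B_tv)^\top C_{t+1}(A_ty+B_tv)\big\}\ge0 .
$$

Moreover,

$$
P_t-C_t=A_t^\top(P_{t+1}-C_{t+1})A_t+K_t^\top W_tK_t. \tag{5}
$$

Hence $0\preceq C_t\preceq P_t$ by backward induction. The norms of $P_t$ and $\tilde x'$ are bounded in terms of $\tau$ and $L_0$, which gives the first two claims.

Since $W_t\succeq\gamma^{-1}I$, we have $\|K_t^\top W_tK_t\|\le\gamma L_0^4\|P_{t+1}\|^2$. By (5), $\|P_t-C_t\|/\gamma$ is bounded in terms of $\tau$ and $L_0$. The last claim follows from (2) and the Cauchy-Schwarz inequality. ∎

**Descent under a small bias.** Both of our upper bounds rest on the next lemma.

**Lemma 2.3.** *Suppose Assumption A$(J,L_0)$ holds, $\gamma\le1/(4L)$, and $\|V_\gamma-\nabla J\|\le\varepsilon/4$ on the sub-level set. Then regularized ILQG with step-size $\gamma$ reaches a point of that set with $\|\nabla J\|\le\varepsilon$ in at most $3L_0/(\gamma\varepsilon^2)$ steps.*

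*Proof.* Consider a point of the sub-level set with $r=\|\nabla J\|>\varepsilon$. We have $\frac45\gamma I\preceq M_\gamma^{-1}\preceq\gamma I$. Therefore $\nabla J^\top\bar v_\gamma\le-(\frac45-\frac14)\gamma r^2$ and $\|\bar v_\gamma\|\le\frac54\gamma r$. By smoothness,

$$
J(\bar u+\bar v_\gamma)-J(\bar u)\le-\Big(\frac{11}{20}-\frac{25}{128}\Big)\gamma r^2\le-\frac{\gamma\varepsilon^2}{3}.
$$

The next iterate stays in the sub-level set, and the total decrease is at most $L_0$. ∎

## 3 Dynamics linear in the state

In this section the dynamics are

$$
\phi_t(x,u,w)=A_tx+b_t(u)+\sigma\sum_iw_i\,s_{t,i}(u), \tag{6}
$$

with constant matrices $A_t$. These are exactly the dynamics (1) that satisfy the hypothesis $\nabla^2_{xx}\phi_t=\nabla^2_{xw}\phi_t=\nabla^2_{ux}\phi_t=0$ of Roulet et al. (2019, Prop. 2.4).

### 3.1 Convergence of regularized ILQG

A small step-size suppresses the feedback term in (5), and with it the bias.

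**Theorem 3.1.** *Consider dynamics (6) under Assumption A$(f,L_0)$. Regularized ILQG with $\gamma=\min\{1,\varepsilon/\sigma^2\}/(4L)$ finds a command with $\|\nabla f\|\le\varepsilon$ in at most*

$$
12LL_0\max\{\varepsilon^{-2},\sigma^2\varepsilon^{-3}\}
$$

*steps.*

*Proof.* The states are affine in the independent variables $w_{t,i}$ and the costs are quadratic. Therefore

$$
f(\bar u)=f_0(\bar u)+\frac{\sigma^2}{2}\sum_{t,i}s_{t,i}(u_t)^\top P_{t+1}s_{t,i}(u_t).
$$

The matrices $P_t$ do not depend on $\bar u$, so $\nabla f=\nabla f_0+\bar\theta^P$. Lemma 2.2 gives $\|V_\gamma-\nabla f\|\le L\sigma^2\gamma\le\varepsilon/4$, and Lemma 2.3 applies. ∎

### 3.2 Optimality of the rate

The bound cannot be improved, even by step-sizes chosen with full knowledge of the problem.

**Theorem 3.2.** *Let $\sigma\in(0,1]$ and $\varepsilon\in(0,1/20]$. There is a problem of the form (6), with $\tau=2$, $p=q=1$, $d=4$ and $\bar u^0=0$, that satisfies Assumption A$(f,2)$ and has the following property. For all sequences $(\alpha_k)$ and $(\gamma_k)$, iteration (4) needs at least*

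$$
\tfrac1{120}\max\{\varepsilon^{-2},\sigma^2\varepsilon^{-3}\}
$$

*steps to reach $\|\nabla f\|\le\varepsilon$.*

*Proof.* Take $x_0=0$, $A_t=I$, $g_t=0$, $h_1=0$ and $h_2=\frac12\|\cdot\|^2$. With $e$ the first basis vector, let

$$
b_0(u)=\big(0;\ \sqrt{1+\sigma^2}\cos u;\ \sin u;\ 2\cos(\varepsilon u+\pi/6)\big),\qquad s_0(u)=(\sin u)\,e,
$$

and let $b_1(u)=ue$ and $s_1=0$. Then

$$
f(u_0,u_1)=\tfrac12u_1^2+\tfrac12(1+\sigma^2)+2\cos^2(\varepsilon u_0+\pi/6),
$$

and Assumption A$(f,2)$ holds. On $\mathcal I=[0,\pi/(6\varepsilon)]$, the slope $r(u_0)=-\partial f/\partial u_0=2\varepsilon\sin(2\varepsilon u_0+\pi/3)$ lies in $[\sqrt3\varepsilon,2\varepsilon]$. The first control must therefore leave $\mathcal I$.

We compute the step at a command $(u;0)$. Put $\kappa=(1+\gamma^{-1})^{-1}\in(0,1]$. Then $P_1=I$ and $C_1=I-\kappa ee^\top$, so

$$
V_\gamma=\big(-r(u)-\tfrac12\sigma^2\kappa\sin2u;\ 0\big).
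$$

Since $b_0'(u)$ is orthogonal to $e$, the matrix $M_\gamma$ is diagonal. Its first entry is at least $\|b_0'(u)\|^2+\gamma^{-1}\ge1/\kappa$. The second control thus remains zero, and the first moves by

$$
u^+-u=\omega\big(r(u)+\tfrac12\sigma^2\kappa\sin2u\big)\qquad\text{for some }\omega\in[0,\kappa]. \tag{7}
$$

Steps from $\mathcal I$ have length at most $2\varepsilon+\frac12\le\frac35$, and steps from $[0,\pi/2]$ are nonnegative. The iterates can therefore leave $\mathcal I$ only on the right.

The interval $\mathcal I$ contains at least $\lfloor1/(6\varepsilon)\rfloor\ge1/(12\varepsilon)$ disjoint intervals $[l_j,l_j+\pi/3]$, where $l_j=j\pi+7\pi/12$. On each of them $\sin2u\le-\frac12$, so

$$
u^+-u\le\kappa\max\{2\varepsilon-\sigma^2\kappa/4,\,0\}\le\delta:=\min\{2\varepsilon,4\varepsilon^2/\sigma^2\}.
$$

Until the $j$th interval is passed, track the maximum of $l_j+\frac35$ and all iterates so far. A step from the left of $l_j$ does not change it. A step from within the interval raises it by at most $\delta$. It must eventually exceed $l_j+\pi/3>l_j+1$, so at least $2/(5\delta)$ steps start in this interval. Summing over $j$ gives at least $1/(30\varepsilon\delta)$ steps, which proves the claim. ∎

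**Relation to the Gaussian model.** For dynamics (6), the Gaussian model of Roulet et al. (2019) has gradient $\nabla f$ at the current command. Minimizing it over deterministic increments thus gives a descent direction. By (7), the ILQG step can instead be an ascent direction. The reason is that the Bellman recursion minimizes over feedback policies, and the two minimizations differ when the noise depends on the control. Using $P_{t+1}$ in place of $C_{t+1}$ in (2) removes the bias, and the proof of Lemma 2.3 then gives $O(\varepsilon^{-2})$ steps.

## 4 General dynamics

### 4.1 Realizing a prescribed field

**Two-stage problems.** Given a smooth map $a:\mathbb R^p\to\mathbb R^n$, consider states $x=(x^{(1)};x^{(2)})\in\mathbb R^{p+n}$, horizon $\tau=2$, $x_0=0$, scalar noise, and

$$
\phi(x,u,w)=\big((1+\sigma w)u;\ a(x^{(1)})\big),\qquad
h_1=0,\quad h_2(x)=\tfrac12\|x^{(2)}\|^2,\quad g_t(u)=\tfrac{\sigma^2}2\|u\|^2. \tag{8}
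$$

These dynamics are time-invariant and affine in the control. The only randomness is in the gain of the actuator.

Here $B_t=s'_t=(I;0)$ and $C_2=\operatorname{diag}(0,I)$. It follows that $\theta_1$, $\Theta_1$ and $K_1$ vanish, and that

$$
C_1=\operatorname{diag}(C(u_0),0),\qquad C(u)=a'(u)^\top a'(u).
$$

The matrix $M_\gamma$ is block-diagonal and the second block of $V_\gamma$ is $\sigma^2u_1$. We therefore keep $u_1=0$ and write $u=u_0$. Proposition 2.1 gives

$$
V(u)=\sigma^2u+\nabla\big(\tfrac12\|a\|^2\big)(u)+\sigma^2C(u)u,\qquad
M_\gamma(u)=(\sigma^2+\gamma^{-1})I+(1+\sigma^2)C(u). \tag{9}
$$

The field $V$ does not depend on $\gamma$, so regularization no longer changes the bias. Since $K_1=0$, rolling out along the nonlinear dynamics, as in Tassa et al. (2012), produces the same iterates.

**Admissible fields.** Let $\ell\ge1$. We call $Z:\mathbb R^p\to\mathbb R^p$ an *$(m,\ell)$-field* if

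$$
Z=\chi^2\sum_{k=1}^m c_k\nabla\psi_k,
$$

where, for some open set $U\subset\{\|y\|<3\}$:

- $\chi:\mathbb R^p\to[0,1]$ is smooth with compact support in $U$;
- $c_k$ and $\psi_k$ are smooth real functions on $U$;
- $\chi$, $c_k$, $\nabla\psi_k$ and their first two derivatives are bounded by $\ell$ on $U$.

Every smooth field supported in $\{\|y\|\le5/2\}$ is a $(p,\ell)$-field for some $\ell$, with the coordinates as the $\psi_k$.

The next proposition prescribes $V$ while keeping the cost quadratic. Its proof is in Appendix A. We write $e$ for the first basis vector of $\mathbb R^p$ and $\xi=e^\top u$.

**Proposition 4.1.** *For all $m,\ell$ there are constants $\nu_0\ge18$ and $\Lambda$, independent of $p$ and $\sigma$, with the following property. For every $(m,\ell)$-field $Z$ and every $\nu\ge\nu_0$, there is a smooth map $a:\mathbb R^p\to\mathbb R^{4m+4}$ such that:*

1. *$\|a(u)\|^2=1+\sigma^2(\xi-\hat\xi)^2/\nu^2$, where $\hat\xi\in(0,2\nu^3]$ depends only on $m,\ell,\nu,\sigma$.*
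2. *$V(\nu e+y)=\sigma^2\big(y+Z(y)+R(y)\big)$, where $\|R(0)\|\le\Lambda/\nu$ and $\|R'\|\le\Lambda/\nu$.*
3. *$\|C\|\le\Lambda/\nu$, $\|C'\|\le\Lambda/\nu$ and $\|a''\|\le\Lambda\sqrt\nu$.*
4. *The value $a(\nu e+y)$ is a fixed function of $m,\ell,\nu,\sigma,y,\chi(y)$ and, when $\chi(y)\ne0$, of the $c_k(y),\psi_k(y),\nabla\psi_k(y)$.*

By the first item, the expected cost of the resulting problem is

$$
f(\bar u)=\frac12+\frac{\sigma^2}2\Big(\|\bar u\|^2+\frac{(\xi-\hat\xi)^2+\sigma^2\xi^2}{\nu^2}\Big). \tag{10}
$$

This is a strongly convex quadratic with condition number less than $2$. All problems in the rest of this section have such a cost.

### 4.2 Universality and non-convergence

In the variable $y=u-\nu e$, iteration (4) reads

$$
y^+=y-\omega\,(I+Q)^{-1}\big(y+Z(y)+R(y)\big),\qquad
\omega=\frac{\alpha\sigma^2}{\sigma^2+\gamma^{-1}},\quad
Q=\frac{(1+\sigma^2)C}{\sigma^2+\gamma^{-1}}. \tag{11}
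$$

Here $\omega\in[0,1]$ and $Q\succeq0$. Both $\|Q\|$ and $\|Q'\|$ are at most $2\Lambda/(\sigma^2\nu)$.

**Theorem 4.2.** *Let $T:\mathbb R^p\to\mathbb R^p$ be smooth, $\sigma\in(0,1]$ and $\delta>0$. There is a problem (8) with a strongly convex quadratic expected cost for which the iteration of classical ILQG with $\alpha=1$ is, after a translation of the command, within $\delta$ of $T$ in the $C^1$ norm on the unit ball.*

*Proof.* Let $Z$ be smooth, supported in $\{\|y\|\le2\}$, and equal to $-T$ near the closed unit ball. In (11) we have $\omega=1$. As $\nu\to\infty$, both $Q$ and $R$ tend to zero in $C^1$ on the unit ball. Hence $y^+$ tends to $-Z=T$. ∎

In particular, ILQG can have attracting periodic orbits of any period, since hyperbolic periodic orbits persist under small $C^1$ perturbations. The next result shows that neither a line-search nor regularization restores convergence.

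**Theorem 4.3.** *For every $\sigma\in(0,1]$ there is a problem (8), with $p=2$ and a strongly convex quadratic expected cost, such that:*

1. *ILQG has a unique fixed point $u^*$.*
2. *For every $u^0\neq u^*$ in a disc around $u^*$ and all sequences $(\alpha_k),(\gamma_k)$, the iterates are bounded and $\inf_k\|V(u^k)\|>0$.*
3. *For each $\gamma$, no $C^1$ function has the ILQG step as a strict descent direction at every command other than $u^*$.*

*Proof.* Let $\operatorname{Rot}(\vartheta)$ be the rotation by the angle $\vartheta$, and set

$$
Y(y)=\varrho(\|y\|)\operatorname{Rot}\big(\vartheta(\|y\|)\big)\,y.
$$

Here $\vartheta$ is smooth, equal to $\pi$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. The function $\varrho$ is smooth with values in $[\frac14,1]$, equal to $\frac14$ on $[0,2]$ and to $1$ on $[\frac52,\infty)$. Apply Proposition 4.1 to $Z(y)=Y(y)-y$. Take $\nu$ so large that $\|R(0)\|$, $\|R'\|$ and $\|Q\|$ are at most $\delta=1/100$ for all $\gamma$.

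A zero of $Y+R$ satisfies $\|y\|/4\le\delta(1+\|y\|)$, hence $\|y\|\le5\delta$. On the disc $\|y\|\le\frac12$, the zeros are the fixed points of $4R$, which is a contraction of that disc into itself. There is thus exactly one zero $y^*$, which proves the first item.

For the second item, note that when $\|y\|\le2$,

$$
\|(I+Q)^{-1}(Y+R)-Y\|\le\delta\|Y\|+\|R\|\le4\delta .
$$

If $\|y\|\le1$, this gives $\|y^+\|\le\frac54+4\delta<2$. If $1\le\|y\|\le2$, it gives $\|y^+\|\le(1-\omega/4)\|y\|+4\omega\delta\le\|y\|$. The disc $\|y\|\le2$ is therefore invariant.

If $\frac12\le\|y\|\le2$, the same estimate gives $\|y^+-y^*\|\ge\frac38-9\delta\ge\frac14$. If $\|y\|\le\frac12$, then

$$
Y(y)+R(y)=-\tfrac14(y-y^*)+R(y)-R(y^*),
$$

and so $\|y^+-y^*\|\ge(1+\omega/4-2\omega\delta)\|y-y^*\|\ge\|y-y^*\|$. Thus, for $\|y^0\|\le2$ and $y^0\ne y^*$, all iterates lie in the compact set

$$
\mathcal K=\big\{y:\ \|y\|\le2,\ \|y-y^*\|\ge\min\{\|y^0-y^*\|,\tfrac14\}\big\},
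$$

on which the field does not vanish.

Finally, suppose a function $J$ as in the third item exists. By compactness, its derivative along the step is at most some $-c<0$ on $\mathcal K$. For a small constant $\alpha>0$, every step from $\mathcal K$ then lowers $J$ by at least $\alpha c/2$. This is impossible, since the iterates stay in $\mathcal K$, where $J$ is bounded. ∎

### 4.3 Total complexity of computing a fixed point

One could still hope to compute a fixed point of ILQG by another method. We allow any randomized algorithm that knows the costs and accesses the dynamics through an oracle. Each call returns the value and all derivatives of $\phi_t$ at a point chosen by the algorithm.

**Theorem 4.4.**

1. *Consider dynamics (1) under Assumption A$(f_0,L_0)$, and let $\varepsilon\ge8L\sigma^2$. Regularized ILQG with $\gamma=1/(4L)$ finds an $\varepsilon$-fixed point in at most $48LL_0/\varepsilon^2$ steps.*
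2. *There are universal constants $L_0,p_0$ with the following property. Let $p\ge p_0$ and $\sigma\in(0,1]$, and consider a randomized algorithm making at most $\exp(p/10^5)$ oracle calls. There is a problem (8) with $d=p+12$ on which, with probability at least $3/4$, its output is not a $(\sigma^2/100)$-fixed point. This problem has an exact fixed point and the quadratic expected cost (10). It satisfies $\|a''\|\le L_0$ and Assumptions A$(f_0,L_0)$ and A$(f,L_0)$ with $\bar u^0=0$.*

*Proof of the first item.* Lemma 2.2 gives $\|V_\gamma-\nabla f_0\|\le\varepsilon/8$ on the sub-level set. Lemma 2.3, with accuracy $\varepsilon/2$, yields a point of that set with $\|\nabla f_0\|\le\varepsilon/2$ in the stated number of steps. At that point $\|V_\gamma\|\le\varepsilon$. ∎

The second item is proved in Appendix B. Table 1 collects the results.

| Dynamics | Goal | Complexity |
|---|---|---|
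| Exact (Roulet et al., 2019) | $\varepsilon$-stationary point | $O(\varepsilon^{-2})$ steps |
| Noisy, linear in the state | $\varepsilon$-stationary point | $\Theta(\varepsilon^{-2}+\sigma^2\varepsilon^{-3})$ steps |
| Noisy, general | $\varepsilon$-fixed point, $\varepsilon\ge8L\sigma^2$ | $O(\varepsilon^{-2})$ steps |
| Noisy, general | $\varepsilon$-fixed point, $\varepsilon\le\sigma^2/100$ | $\exp(\Omega(p))$ calls for any algorithm |

*Table 1: Worst-case complexities for fixed $\tau$ and $L_0$. Steps are those of regularized ILQR in the first row and of regularized ILQG in the next two.*

**Scope.** The constants in Theorem 4.4 are uniform in $\sigma$, whereas Theorems 4.2 and 4.3 take $\nu$ large compared with $\sigma^{-2}$. The problems (8) have a control penalty of order $\sigma^2$. They therefore do not contradict local convergence for a fixed nondegenerate problem as $\sigma\to0$. They also use one gain noise shared by all actuators, and we have not treated independent noise on each actuator. The obstruction is not caused only by the Gauss-Newton approximation: Appendix A ends with a variant in which $C_1$ is the exact Hessian of the cost-to-go.

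## References

Abhijeet and Chakravorty, S. A sequential quadratic programming perspective on optimal control. arXiv:2605.25318, 2026.

Babichenko, Y. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63(4), 2016.

Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

Cartis, C., Gould, N. I. M., and Toint, P. L. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 20(6), 2010.

Daskalakis, C., Skoulakis, S., and Zampetakis, M. The complexity of constrained min-max optimization. In *STOC*, 2021.

Feng, X., Di Cairano, S., and Quirynen, R. Inexact adjoint-based SQP algorithm for real-time stochastic nonlinear MPC. In *IFAC World Congress*, 2020.

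Harris, C. M. and Wolpert, D. M. Signal-dependent noise determines motor planning. *Nature*, 394, 1998.

Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4), 1989.

Li, W. and Todorov, E. Iterative linearization methods for approximately optimal control and estimation of non-linear stochastic system. *International Journal of Control*, 80(9), 2007.

Lin, P.-K. and Sternfeld, Y. Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS*, 93(4), 1985.

Nash, J. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60(3), 1954.

Roulet, V., Srinivasa, S., Drusvyatskiy, D., and Harchaoui, Z. Iterative linearized control: stable algorithms and complexity guarantees. In *ICML*, 2019. arXiv:1908.07615.

Roulet, V., Srinivasa, S., Fazel, M., and Harchaoui, Z. On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control. *Journal of Machine Learning Research*, 26, 2025.

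Rubinstein, A. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

Tassa, Y., Erez, T., and Todorov, E. Synthesis and stabilization of complex behaviors through online trajectory optimization. In *IROS*, 2012.

Todorov, E. and Li, W. A generalized iterative LQG method for locally-optimal feedback control of constrained nonlinear stochastic systems. In *American Control Conference*, 2005.

Yudin, N. and Gasnikov, A. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.

Zanelli, A., Frey, J., Messerer, F., and Diehl, M. Zero-order robust nonlinear model predictive control with ellipsoidal uncertainty sets. In *IFAC Conference on Nonlinear Model Predictive Control*, 2021.

## A Construction of the dynamics

We prove Proposition 4.1. Constants in $O(\cdot)$ depend only on $m$ and $\ell$. Let $\nu\ge18$ and $\mu=4m\ell^2$. The functions $Z,\chi,c_k,\psi_k$ are evaluated at $y=u-\nu e$.

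**Phases and amplitudes.** For $y\in U$ and $k=1,\ldots,m$, define

$$
\Psi_k^\pm=2\ell\xi\pm\psi_k,\qquad
E_k^\pm=u^\top\nabla\Psi_k^\pm,\qquad
\rho_k^\pm=\chi\sqrt{\frac{2\ell\pm c_k}{2E_k^\pm}} .
$$

On this set $\xi\ge\nu-3$ and $\|u\|\le\nu+3$, so $\ell\nu/2\le E_k^\pm\le4\ell\nu$. The first two derivatives of $E_k^\pm/\nu$ are $O(1)$, and $\ell\le2\ell\pm c_k\le3\ell$. Extended by zero, $\rho_k^\pm$ is therefore smooth, and it is $O(\nu^{-1/2})$ together with its first two derivatives. By construction,

$$
\sum_\pm(\rho_k^\pm)^2E_k^\pm\nabla\Psi_k^\pm
=\chi^2\sum_\pm\frac{2\ell\pm c_k}2\,(2\ell e\pm\nabla\psi_k)
=\chi^2\big(4\ell^2e+c_k\nabla\psi_k\big).
$$

We add one more pair,

$$
\Psi_0=\xi,\qquad \rho_0=\sqrt{\mu\,(2/\nu-\chi^2/\xi)},
$$

where $\chi^2/\xi$ is taken to be zero outside the support of $\chi$. Since $0\le\nu\chi^2/\xi\le6/5$, the function $\rho_0$ is smooth and obeys the same bounds. Index the $2m+1$ pairs by $i$. Summing their contributions gives

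$$
\sum_i\rho_i^2\,\nabla\Psi_i\nabla\Psi_i^\top u=Z+\frac{2\mu}\nu\,\xi e. \tag{12}
$$

**Spirals.** The map $a$ has the components

$$
a_i=\frac{\rho_i}\nu\big(\cos\nu\Psi_i;\ \sin\nu\Psi_i\big),\qquad
a_*=\Big(1-\nu^{-2}\sum_i\rho_i^2\Big)^{1/2},\qquad
a_{\rm lin}=\frac\sigma\nu(\xi-\hat\xi),
$$

where

$$
\hat\xi=(1+\eta)\nu^3,\qquad \eta=2\mu/\nu+(1+\sigma^2)/\nu^2 .
$$

The components $a_i$ with $i\neq0$ are extended by zero. Choose $\nu_0$ so that $\eta\le1$ and $\nu^{-2}\sum_i\rho_i^2\le\frac12$ for $\nu\ge\nu_0$. Then $a$ is smooth with $4m+4$ coordinates, and items 1 and 4 are immediate.

The radial and angular parts of $a_i'$ are orthogonal. Hence

$$
C=\sum_i\rho_i^2\nabla\Psi_i\nabla\Psi_i^\top+\frac{\sigma^2}{\nu^2}ee^\top+D,\qquad
D=\nu^{-2}\sum_i\nabla\rho_i\nabla\rho_i^\top+\nabla a_*\nabla a_*^\top. \tag{13}
$$

The matrix $D$ vanishes for $\|y\|\ge3$, and both $D$ and $D'$ are $O(\nu^{-3})$. Thus $C$ and $C'$ are $O(1/\nu)$. Differentiating the components twice gives $a''=O(\sqrt\nu)$. This proves item 3.

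Substituting (12) and (13) in (9), we obtain

$$
\sigma^{-2}V=u+\big(\eta\xi-\hat\xi/\nu^2\big)e+Z+Du=y+Z+\eta\,(e^\top y)\,e+Du .
$$

So $R(y)=\eta(e^\top y)e+Du$. Since $\eta=O(1/\nu)$ and $\|u\|\le\nu+3$ on the support of $D$, item 2 follows. ∎

**Exact Hessians.** If the noise may enter outside the range of $B_t$, the same field arises with no Gauss-Newton error. Set $Y=Z+(2\mu/\nu)\xi e$. Since $\|Z\|\le\mu/4$, we have $Y^\top u>0$ for $\|y\|\le3$. Define $n(u)=Y/\sqrt{Y^\top u}$ on this ball and $n(u)=\sqrt{2\mu/\nu}\,e$ elsewhere. The two formulas agree near the boundary, and $nn^\top u=Y$ everywhere. Take

$$
\phi(x,u,w)=\Big(u;\ \ \sigma wu;\ \ n(x^{(1)})^\top x^{(2)};\ \ \tfrac\sigma\nu\big(e^\top x^{(1)}-\hat\xi\big)\Big).
$$

Use the penalty of (8), and let the final cost be half the squared norm of the last two coordinates. The first of these vanishes along $\tilde x(\bar u)$ and the second is affine, so $C_1$ is the exact Hessian of the cost-to-go.

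Formula (2) gives $\theta_0=\sigma^2Y$. With $\eta=2\mu/\nu+\nu^{-2}$ and $\hat\xi=(1+\eta)\nu^3$, we get $V=\sigma^2\big(y+Z+\eta(e^\top y)e\big)$, as in item 2.

## B Oracle lower bound

### B.1 A smooth field along a hidden path

Call unit vectors $z_0,\ldots,z_N\in\mathbb R^p$ *separated* if $|z_i^\top z_j|\le1/100$ for $i\ne j$. Fix such vectors. Let $U_j$ be the open $\frac1{10}$-neighborhood of the segment $[z_j,z_{j+1}]$, and let $U=\bigcup_{j<N}U_j$. For $y\in U_j$,

$$
\|y\|<1.1,\qquad
\max\{z_j^\top y,\ z_{j+1}^\top y\}>\tfrac13,\qquad
|z_i^\top y|<\tfrac15\quad(i\ne j,j+1). \tag{14}
$$

The middle inequality holds because $(z_j+z_{j+1})^\top z\ge0.99$ for every $z$ on the segment. By (14), each point lies in at most two of the sets $U_j$.

**The path and the progress along it.** Fix a smooth nondecreasing function $\zeta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The curve

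$$
\Gamma(t)=z_0+\sum_{j<N}\zeta(t-j)(z_{j+1}-z_j),\qquad t\in\mathbb R,
$$

runs through the segments in order. We call its image the path. On $U$, define

$$
\iota(y)=\frac{\sum_i i\,\omega_i(y)}{\sum_i\omega_i(y)},\qquad \omega_i(y)=\zeta(10z_i^\top y-2).
$$

By (14), on $U_j$ we have $\iota=j+\omega_{j+1}/(\omega_j+\omega_{j+1})\in[j,j+1]$, and the denominator is at least $1$.

**Cutoffs.** Place $101$ equally spaced points on each segment, endpoints included, and list them all as $\mathcal N$. Every point of the path is within $0.01$ of $\mathcal N$. Set

$$
\chi_r(y)=1-\prod_{z\in\mathcal N}\zeta\big(100(\|y-z\|-r)\big),\qquad
\chi_{\rm in}=\chi_{0.03},\qquad \chi=\chi_{0.06}.
$$

Both cutoffs equal $1$ within distance $0.02$ of the path and have compact support in $U$. Moreover, $\chi<1$ implies $\chi_{\rm in}=0$.

**The map.** On $U$, define

$$
\beta=\iota+4\chi_{\rm in}-2,\qquad T=z_0+\chi^2\big(\Gamma(\beta)-z_0\big),
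$$

and set $T=z_0$ outside $U$. Points close to the path are sent forward along it. Points somewhat farther away are sent backward, and distant points are sent to its start.

**Lemma B.1.** *If $\|y-T(y)\|\le0.02$, then $y\in U_{N-1}$.*

*Proof.* By (14), a point of $U_j$ is at distance more than $\frac13-\frac1{100}$ from every convex combination of the $z_i$ with $i\ne j,j+1$.

Suppose first that $T(y)$ is on the path. Then $\chi_{\rm in}(y)=\chi(y)=1$ and $y\in U_j$ for some $j$. Thus $T(y)=\Gamma(\beta)$ with $\beta\ge j+2$. If $j\le N-2$, this is a convex combination of the $z_i$ with $i\ge j+2$, a contradiction. So $j=N-1$.

Suppose now that $T(y)$ is not on the path. Then $0<\chi(y)<1$, so $\chi_{\rm in}(y)=0$, $y\in U_j$ for some $j$, and $\beta\le j-1$. If $j=0$, then $T(y)=z_0$, which is on the path. If $j\ge1$, then $T(y)$ is a convex combination of $z_0,\ldots,z_{j-1}$. Both cases give a contradiction. ∎

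**Lemma B.2.** *The field $Z(y)=z_0-T(y+z_0)$ satisfies $\|Z\|\le2$ and is a $(2,\ell)$-field for a universal constant $\ell$.*

*Proof.* The map $T$ takes values in the unit ball, which gives the first claim. On $U$, take

$$
\psi_1(y)=(\Gamma(\beta(y))-z_0)^\top y,\quad c_1=-1,\qquad
\psi_2=\beta,\quad c_2(y)=\Gamma'(\beta(y))^\top y .
$$

Then $\nabla\psi_1=\Gamma(\beta)-z_0+c_2\nabla\beta$, so $z_0-T=\chi^2(c_1\nabla\psi_1+c_2\nabla\psi_2)$.

Near any point, at most $202$ factors in each cutoff are nonconstant. Their derivatives are universally bounded, because a factor varies only where $\|y-z\|\ge0.03$. The derivatives of $\Gamma$ and $\iota$ of orders one to three are universally bounded by their local expressions. The required bounds follow from the chain rule. Note that no bound on $\psi_2$ itself is needed. Finally, $U-z_0\subset\{\|y\|<3\}$ by (14). ∎

### B.2 Proof of the second item of Theorem 4.4

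**The instances.** Take $z_0=e$. Apply Proposition 4.1 to the field of Lemma B.2, with a universal $\nu\ge\nu_0$ such that $\Lambda/\nu\le1/400$. This gives a problem (8) with $d=p+12$ and $\|R(y)\|\le(1+\|y\|)/400$.

By (10) and its analogue for $f_0$, the initial sub-level sets of $f$ and $f_0$ lie in $\{\|\bar u\|\le\hat\xi/\nu\}$, and $\hat\xi/\nu\le2\nu^2$. Together with item 3 of Proposition 4.1, this gives the stated assumptions with a universal $L_0$. On the sphere $\|y\|=3$ we have $y^\top(y+Z+R)>0$. So $V$ has a zero by Brouwer's theorem.

Call $u-\nu e+z_0$ the *position* of $u$. Suppose that $\|V(u)\|\le\sigma^2/100$, and let $y=u-\nu e$. Then

$$
\|y+Z(y)\|\le\frac1{100}+\frac{1+\|y\|}{400}.
$$

Since $\|Z\|\le2$, this forces $\|y\|\le3$, so the right side is at most $0.02$. By Lemma B.1, the position of every $(\sigma^2/100)$-fixed point lies in $U_{N-1}$.

**Locality.** An oracle call reveals nothing beyond $a$ and its derivatives at one point. Let $a^{[n]}$ be the map built from $z_0,\ldots,z_n$ with the same constants. Suppose $i+3\le N$ and the position $y$ of a point $u$ satisfies

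$$
\|y\|\ge2\qquad\text{or}\qquad|z_j^\top y|\le0.02\ \text{ for all }j>i. \tag{15}
$$

We claim that $a^{[N]}=a^{[i+3]}$ near $u$.

By (14), $y$ lies in no $U_j$ with $j>i$. The cutoffs of the two constructions therefore agree near $y$. If $y$ lies in no $U_j$ at all, then $\chi=0$ near $y$ in both. Otherwise $y\in U_j$ for some $j\le i$. Near $y$, the two functions $\beta$ then agree and are at most $i+3$, and the two curves $\Gamma$ agree on $(-\infty,i+3]$. In both cases, item 4 of Proposition 4.1 proves the claim.

**Random paths.** We may assume that the algorithm makes exactly $k=\lfloor\exp(p/10^5)\rfloor$ calls. Let $N=3k+2$, and draw $z_1,\ldots,z_N$ independently and uniformly from the unit sphere.

Consider a simulated run in which the $l$th call is answered with $a^{[3l]}$. If $z_0,\ldots,z_{3l}$ are not separated, it is answered with the zero map. Let $y^1,\ldots,y^k$ be the positions of the queries, and let $y^{k+1}$ be the position of the output. Each $y^l$ depends only on the random seed and on $z_0,\ldots,z_{3(l-1)}$. It is therefore independent of the later vectors.

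For a fixed vector $v$ and a uniform unit vector $z$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives

$$
\mathbb P\big(|z^\top v|>\|v\|/100\big)\le2\exp(-p/20000).
$$

Apply this to all pairs $(z_j,z_i)$ with $i<j$, and to all pairs $(z_j,y^l)$ with $j>3(l-1)$. There are at most $2N^2$ such pairs, and $N\le5k$. Outside an event of probability at most

$$
4N^2\exp(-p/20000)\le100\exp(-3p/10^5),
$$

the vectors are separated and each $y^l$ satisfies (15) with $i=3(l-1)$. For $p\ge p_0$, this probability is at most $1/4$.

Outside that event, locality and induction on $l$ show that the simulated run coincides with the run on $a^{[N]}$. Since $N-1>3k$, conditions (14) and (15) give $y^{k+1}\notin U_{N-1}$. The output is thus not a $(\sigma^2/100)$-fixed point. By averaging, there is a separated sequence for which this happens with probability at least $3/4$ over the seed. ∎
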